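# Kolmogorov–Arnold Networks: Polynomial-Time Learning without the Decomposition

Claude

*Autonomous unpublished manuscript*

## Abstract

Dimension-free guarantees for Kolmogorov–Arnold networks (KANs) typically assume that the decomposition of the target is supplied, or that a nonconvex training problem is solved globally. We ask whether an efficient algorithm can escape the curse of dimensionality from function values alone. For the classical two-layer form it can, provided that it chooses its sample points. Given noisy values of an arbitrary bounded function, our first algorithm returns a spline-KAN whose mean squared error is within $\epsilon$ of that of the best two-layer KAN of variation at most $\Lambda$. It runs in time polynomial in the dimension $d$, $\Lambda$ and $1/\epsilon$, and needs no genericity assumption. For two-layer targets with $C^n$ edges, $n\ge2$, a second algorithm reaches $L^2$ error $\epsilon$ with $\epsilon^{-3/n}$ parameters from $\epsilon^{-2}$ exact values, up to factors polynomial in $d$, the target's width and norms, and $\log(1/\epsilon)$. No smaller dimension-free query exponent is possible. As consequences, under any known product distribution, queries suffice to learn halfspaces agnostically, and intersections of polynomially many halfspaces, in fully polynomial time.

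## 1 Introduction

Kolmogorov–Arnold networks build multivariate functions from learned univariate functions and addition (Z. Liu et al., 2024). Their prototype is the two-layer form of Kolmogorov's superposition theorem,

$$g(x)=\sum_{q=1}^{w}\Phi_q\Big(\sum_{i=1}^d\phi_{q,i}(x_i)\Big).\tag{1}$$

If the edge functions are smooth, replacing them by splines gives an error exponent independent of $d$. This is the sense in which KANs are said to beat the curse of dimensionality (CoD).

Ni et al. (2026) examine this claim. They prove that spline-KANs suffer from CoD on Sobolev balls, and attribute favorable rates to the structure of the target. They also distinguish representation from training. Their scaling curves are built from decompositions known in advance, while their trained KANs lose much of their advantage once a ridge component couples several coordinates. This leaves a basic question. *If a target has Kolmogorov–Arnold structure but the decomposition is unknown, can a good network be found without an exponential cost in $d$?*

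We answer it positively for the form (1). Across any split of the coordinates into two groups, each term of (1) passes only one number between the groups. A low-dimensional space of functions of either group therefore captures the target. We learn such spaces along a binary tree and assemble them into a KAN of logarithmic depth. The edge functions are never identified, so degenerate or non-unique decompositions cause no difficulty.

We make three contributions: (i) a fully polynomial algorithm that fits any bounded target as well as the best two-layer KAN of bounded variation (Theorem 1); (ii) a polynomial-time dimension-free scaling law for smooth targets, with the optimal query exponent (Theorem 2); and (iii) extensions to classification and to some deeper targets (Section 5).

## 2 Related Work

### 2.1 Dimension-free rates under structural assumptions

Horowitz and Mammen (2007) estimate a single term of (1) at the univariate rate. W. Liu et al. (2025) prove the corresponding rate for sums of such terms, using a global least-squares minimizer over a nonconvex class. Mhaskar et al. (2017) give approximation rates for binary-tree compositions. As Wu and Maggioni (2026) observe, results of this kind rarely come with efficient algorithms. Analyses of gradient descent for two-layer KANs, such as Wang et al. (2026), do not give a polynomial guarantee for every target of the form (1).

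### 2.2 Learning networks from chosen samples

Chen et al. (2021) learn one-hidden-layer ReLU networks from exact queries under Gaussian inputs in polynomial time. Fornasier et al. (2021) treat smooth ridge functions under nondegeneracy conditions. For arbitrary labels, the best query bounds we know are those of Diakonikolas et al. (2024). They assume Gaussian inputs and take time $\mathrm{poly}(d)\,2^{\mathrm{poly}(1/\epsilon)}$, even for one halfspace or one ReLU. Gopalan et al. (2012) learn noiseless functions of $w$ halfspaces under product distributions on the Boolean cube in time $(dw/\epsilon)^{O(w)}$.

Our results allow unknown nonlinear edges in both layers. They remove the exponential dependence on $1/\epsilon$ in the agnostic problem, and on $w$ for intersections and majorities of halfspaces.

### 2.3 Tensor methods and other tools

Our hypotheses are hierarchical tensors (Hackbusch and Kühn, 2009; Grasedyck, 2010), which are known to approximate tree compositions well (Bachmayr et al., 2021). Nouy (2019) and Haberstich et al. (2023) construct them from point values by principal component analysis from the leaves to the root. Their guarantees involve assumptions on the estimated components and tree-dependent constants.

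The closest precedent for Theorem 1 is the improper learner for matrix product states of Bakshi et al. (2025), which builds on Cramer et al. (2010) and uses copies of a quantum state. We use the same kind of spectral truncation, and replace quantum measurements by the two-point estimator of Goldreich and Levin (1989) and Kushilevitz and Mansour (1993). The quantile rounding in Lemma 2 is akin to the prefix covers of Gopalan et al. (2012).

Theorem 2 uses iterated importance sampling (Wasilkowski and Woźniakowski, 2007; Krieg, 2019) and greedy reduced bases (DeVore et al., 2013; Cohen et al., 2020). Its new ingredient is a multilevel scheme whose errors add, rather than multiply, over tree nodes and accuracy levels. Theorem 3 uses the boosting argument of Feldman (2010), in the spirit of Jackson (1997).

## 3 Preliminaries

Fix a spline degree $k\ge2$, and let $d\ge2$. The letter $C_k$ denotes constants depending only on $k$. Polynomials written $\mathrm{poly}(\cdot)$ have absolute degree and coefficients depending only on $k$.

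Let $I=[0,1]$. Norms, inner products and distances of functions are those of $L^2$, and $\Pi_U$ is the orthogonal projection onto $U$. For $A\subseteq[d]$, write $x=(y,z)$ with $y\in I^A$, and call $f_z=f(\cdot,z)$ a *section*. A function has *rank at most $\rho$ across $A$* if it is a sum of $\rho$ products $\alpha(y)\beta(z)$.

A *query* at $x$ returns a fresh random response $Y$ with $\mathbb E[Y\mid x]=f(x)$. It is *exact* if $Y=f(x)$. Algorithms know the parameters of the target class and the noise bound. Running time is measured in real arithmetic (Appendix A).

### 3.1 Target classes

For $\Phi:\mathbb R\to\mathbb R$, let $\|\Phi\|_{BV}=\sup|\Phi|+\mathrm{TV}(\Phi)$, where TV is total variation. The *axis variation* of $g$ is the supremum of its total variation over axis-parallel segments of the open cube.

**Definition 1.** Let $\Lambda\ge1$.

- $\mathcal B_d(\Lambda)$ consists of the functions (1), of any width and with Borel inner functions, that satisfy $\sum_q\|\Phi_q\|_{BV}\le\Lambda$ and have axis variation at most $\Lambda$.
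- $\mathcal K_{d,n}(w,\Lambda)$ consists of the functions (1) with $\phi_{q,i}\in C^n(I)$ and $\Phi_q\in C^n(\mathbb R)$, where all derivatives of orders $0,\dots,n$ of these functions are bounded by $\Lambda$.

If all edges are bounded by $\Lambda$ and $\Lambda$-Lipschitz, then $g\in\mathcal B_d(3wd\Lambda^2)$, because $\Phi_q$ can be made constant outside $[-d\Lambda,d\Lambda]$. A ridge sum $\sum_q\Phi_q(v_q^\top x)$ with $\sum_q\|\Phi_q\|_{BV}\le\Lambda$ lies in $\mathcal B_d(\Lambda)$, whatever the sizes and supports of the $v_q$.

### 3.2 Spline-KANs and tree systems

We use the *standard spline-KANs* of Ni et al. (2026). Consecutive layers are fully connected, and each node sums its incoming edges. Each edge is a linear combination of $G+k$ degree-$k$ B-splines on its own knots. For widths $d_0,\dots,d_L$, the parameter count is $P_{\rm KAN}=(G+k)\sum_\ell d_\ell d_{\ell+1}$.

Let $V_G$ be the space of degree-$k$ splines on the uniform partition of $I$ into $G$ intervals. Fix a binary tree of height $H$ whose nodes are subsets of $[d]$. Its root is $[d]$, its leaves are the singletons, and each non-leaf $A$ is the disjoint union of its children $A'$ and $A''$. The $d-2$ nodes that are neither leaves nor the root are *inner*. Except in Corollary 2(b), we take any tree with $H=\lceil\log_2d\rceil$.

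**Definition 2.** A *tree system of size $R$* assigns to every non-root node $A$ a subspace $U_A\subset L^2(I^A)$ of dimension at most $R$. Leaves receive $V_G$. For a non-leaf $A$, put $W_A=U_{A'}\otimes U_{A''}$. Inner nodes must satisfy $U_A\subseteq W_A$.

**Lemma 1 (Tree systems are spline-KANs).** *For a tree system of size $R$:*

*(a) Every element of $W_{[d]}$ equals, on $I^d$, a standard spline-KAN of depth $2H+1$ with $P_{\rm KAN}\le C_kHd^2R^3$. This KAN can be constructed in time $\mathrm{poly}(d,R)$.*

*(b) If $\omega=(\omega_1,\dots,\omega_N)$ is an orthonormal basis of $W_A\neq\{0\}$, then the density $|\omega(y)|^2/N$ can be sampled in time $\mathrm{poly}(d,R)$.*

The proof is in Appendix A.

## 4 Learning Two-Layer KANs without CoD

The argument has three steps. Lemma 2 shows that two-layer KANs have small approximate rank across every cut. Lemma 3 finds a tree system whose residual is nearly orthogonal to such functions, which gives Theorem 1. A multilevel construction then gives the rates of Theorem 2.

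### 4.1 Low rank across every cut

**Lemma 2.** *Let $A\subset[d]$.*

*(a) Let $u(y)$ and $v(z)$ be real Borel functions, and let $m\ge1$ be an integer. There is $\tilde g$ of rank at most $2m$ across $A$ with $\|\tilde g\|\le\|\Phi\|_{BV}$ and $\|\Phi(u+v)-\tilde g\|\le\|\Phi\|_{BV}/\sqrt m$.*

*(b) If a bounded Borel function $g$ has axis variation at most $\Lambda$, then $\operatorname{dist}(g,V_G^{\otimes d})\le C_k\Lambda\sqrt{d/G}$.*

*(c) Let $f\in\mathcal K_{d,n}(w,\Lambda)$ with $1\le n\le k+1$, and put $\Gamma=C_kdw^2\Lambda^2$. Then $|f|\le\Gamma$. For every $a\in(0,1]$, there is a subspace of $L^2(I^A)$ of dimension at most $\Gamma a^{-1/n}$ within distance $a$ of all sections $f_z$. If $|A|=1$ and $G\ge\Gamma a^{-1/n}$, then all sections are within $a$ of $V_G$.*

The proof is in Appendix B.1.

### 4.2 Matching the best two-layer KAN

**Lemma 3 (Residual decomposition).** *Suppose that $\mathbb E[Y^2\mid x]\le1$, and let $\tau,\delta\in(0,1)$. In time $\mathrm{poly}(d,G,1/\tau,\log(1/\delta))$ one can compute a tree system and $\hat f\in W:=W_{[d]}$ with the following properties, with probability at least $1-\delta$. First, $\|\hat f-\Pi_Wf\|\le\tau$. Second,*

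$$f-\Pi_Wf=(f-\Pi_0f)+\sum_{A\ \mathrm{inner}}r_A,$$

*where $\Pi_0$ projects onto $V_G^{\otimes d}$, $\|r_A\|\le1$, and*

$$|\langle r_A,\tilde g\rangle|\le\sqrt{3\tau\rho}\,\|\tilde g\|\quad\text{whenever $\tilde g$ has rank at most $\rho$ across $A$.}\tag{2}$$

*Proof sketch.* Pairs of queries that share $z$ estimate the second-moment matrix of $\Pi_{W_A}f_z$. We keep the eigenvectors with eigenvalue above $2\tau$. There are few of them, because the true matrix has trace at most one. See Appendix B.2.

**Theorem 1 (Agnostic fitting in polynomial time).** *Suppose that $\mathbb E[Y^2\mid x]\le1$, and let $\epsilon,\delta\in(0,1)$. An algorithm running in time $\mathrm{poly}(d,\Lambda,1/\epsilon,\log(1/\delta))$ returns a standard spline-KAN $\hat f$ of depth $2\lceil\log_2d\rceil+1$ such that, with probability at least $1-\delta$,*

$$\|f-\hat f\|^2\le\inf_{g\in\mathcal B_d(\Lambda)}\|f-g\|^2+\epsilon .$$

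*All query points are drawn before any response is seen. Each is uniform on $I^d$, and they come in independent groups of size at most two.*

*Proof sketch.* By Lemmas 2 and 3, $f-\Pi_Wf$ is nearly orthogonal to every $g\in\mathcal B_d(\Lambda)$. No such $g$ can then fit $f$ appreciably better than $\Pi_Wf$ does. See Appendix B.3.

Nothing is assumed about the structure of $f$, so the theorem also covers misspecified or adversarially corrupted targets.

### 4.3 A dimension-free scaling law with the optimal query exponent

**Theorem 2.** *Let $2\le n\le k+1$ and $\epsilon\in(0,1)$.*

*(a) Let $f\in\mathcal K_{d,n}(w,\Lambda)$, and suppose that $\operatorname{Var}(Y\mid x)\le\sigma^2$. An adaptive algorithm running in time $\mathrm{poly}(d,w,\Lambda,\sigma,1/\epsilon)$ returns, with probability at least $0.9$, a standard spline-KAN $\hat f$ of depth $2\lceil\log_2d\rceil+1$ with $\|f-\hat f\|\le\epsilon$. For some $K=\mathrm{poly}(d,w,\Lambda,\log(1/\epsilon))$,*

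$$P_{\rm KAN}\le K\epsilon^{-3/n},\qquad \#\text{queries}\le K\big(\epsilon^{-2}+\sigma^2\epsilon^{-2-3/n}\big).$$

*(b) Suppose that a randomized adaptive algorithm reaches error $\epsilon$ with probability $0.9$ on every $f\in\mathcal K_{d,n}(1,1)$. For all sufficiently small $\epsilon$, it needs at least $c_{d,n}\,\epsilon^{-2d/(d+4n)}$ exact queries in the worst case, where $c_{d,n}>0$.*

*Hence the infimum of the exponents $p$ for which $O_{d,n,w,\Lambda}(\epsilon^{-p})$ exact queries suffice in every dimension is exactly $2$.*

*Proof sketch.* We enlarge the spaces $U_A$ through accuracies $a=1/2,1/4,\dots$. At accuracy $a$, we may miss a fraction of about $\epsilon^2/a^2$ of the sections, because the previous level has already reduced their error to order $a$. Coarse levels thus inspect many sections cheaply, and fine levels inspect few sections precisely. With exact values, a level costs about $\epsilon^{-2}a^{2-4/n}\le\epsilon^{-2}$ queries. For (b), we hide a radial bump, which is a KAN of width one. See Appendices B.4 and B.5.

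Theorem 2 covers every ridge-profile target of Ni et al. (2026), with exponents independent of the number of coupled coordinates. Coupling is therefore no barrier to polynomial-time learning from chosen samples.

## 5 Extensions and Boundaries

### 5.1 Classification

For responses $Y\in\{-1,1\}$ and uniform $x$, write $\operatorname{err}(s)=\Pr[s(x)\ne Y]$.

**Theorem 3.** *In time $\mathrm{poly}(d,\Lambda,1/\epsilon,\log(1/\delta))$, using nonadaptive queries, one can compute a polynomial-time evaluable classifier $s$ such that, with probability at least $1-\delta$:*

*(a) $\operatorname{err}(s)\le\operatorname{err}(g)+\epsilon$ for every $\{-1,1\}$-valued $g\in\mathcal B_d(\Lambda)$;*

*(b) $\operatorname{err}(s)\le\mathbb E(1-Yg(x))_++\epsilon$ for every $g\in\mathcal B_d(\Lambda)$.*

**Corollary 1.** *Fix a known product distribution on $\mathbb R^d$, such as the standard Gaussian or the uniform distribution on $\{-1,1\}^d$. With queries, and with a possibly randomized output classifier:*

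*(a) for arbitrary labels, the error of the best halfspace can be matched within $\epsilon$ in time $\mathrm{poly}(d,1/\epsilon)$;*

*(b) intersections and majorities of $w$ halfspaces can be learned to error $\epsilon$ in time $\mathrm{poly}(d,w,1/\epsilon)$.*

No bound on the weights of the halfspaces is needed. The proofs are in Appendix B.6.

### 5.2 Deeper targets

**Corollary 2.**

*(a) Consider $g=F(u_1,\dots,u_w)$ with $u_q=\sum_i\phi_{q,i}(x_i)$, where $F$ and all $\phi_{q,i}$ are bounded by $\Lambda$ and are $\Lambda$-Lipschitz in the maximum norm. Theorem 1 holds for these $g$, in time $(d\Lambda/\epsilon)^{O_k(w)}\,\mathrm{poly}(\log(1/\delta))$.*

*(b) Let $f$ be computed by a known binary tree of height $H$ with leaves $x_1,\dots,x_d$. Suppose that its node functions lie in $C^n(\mathbb R^2)$, with derivatives of orders $0,\dots,n$ bounded by $\Lambda$. Theorem 2(a) holds for $f$, with depth $2H+1$ and with $(C_k\Lambda)^H$ in place of $w,\Lambda$.*

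Part (a) covers Lipschitz KANs of any depth whose first hidden layer is narrow. Part (b) is polynomial in $d$ for the balanced trees of Mhaskar et al. (2017) when $\Lambda$ is fixed. The proofs are in Appendix B.7.

### 5.3 Restrictions that cannot simply be dropped

**Independent samples.** The class $\mathcal B_d(2d+1)$ contains every parity of the bits $\mathbf 1\{x_i>1/2\}$. A version of Theorem 1 for independent samples would therefore learn parities with noise in polynomial time. Agnostic learning of Gaussian halfspaces from independent samples is also cryptographically hard (Diakonikolas et al., 2023). Theorem 1 shows that correlating the samples in pairs removes these obstacles.

**Unrestricted depth.** Networks of sufficiently large constant depth are cryptographically hard to learn even with queries (Chen et al., 2022).

**Uniform error.** The bumps in Appendix B.5 rule out a dimension-free query exponent in the uniform norm. Related obstructions appear in Juditsky et al. (2009) and Mayer et al. (2015).

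## 6 Conclusion

For the two-layer Kolmogorov–Arnold form, the escape from CoD can be carried out by a polynomial-time algorithm that is not given the decomposition. Pairs of correlated samples suffice to match the best two-layer KAN on any bounded target. Adaptive samples give a dimension-free scaling law and the optimal dimension-free query exponent.

**Limitations.** Our scaling law is $P^{-n/3}$, whereas a known decomposition gives $P^{-n}$. With noise, our query exponent is $2+3/n$, whereas global least squares gives $2+1/n$. We do not know whether an efficient algorithm can close these gaps. The output is deeper than the target and does not reveal its edges. The algorithms are not gradient descent and have not been tested experimentally. The polynomial in Theorem 1 has a large degree, which we have not optimized.

## References

- Bachmayr, Nouy, Schneider (2021). Approximation by tree tensor networks in high dimensions: Sobolev and compositional functions. Preprint.
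- Bakshi, Bostanci, Kretschmer, Landau, Li, Liu, O'Donnell, Tang (2025). Learning the closest product state. *STOC*.
- Chen, Gollakota, Klivans, Meka (2022). Hardness of noise-free learning for two-hidden-layer neural networks. *NeurIPS*.
- Chen, Klivans, Meka (2021). Efficiently learning one hidden layer ReLU networks from queries. *NeurIPS*.
- Cohen, Dahmen, DeVore, Nichols (2020). Reduced basis greedy selection using random training sets. *ESAIM: M2AN*.
- Cramer et al. (2010). Efficient quantum state tomography. *Nat. Commun.*
- de Boor (1978). *A Practical Guide to Splines*.
- DeVore, Petrova, Wojtaszczyk (2013). Greedy algorithms for reduced bases in Banach spaces. *Constr. Approx.*
- Diakonikolas, Kane, Kontonis, Tzamos, Zarifis (2024). Agnostically learning multi-index models with queries. *FOCS*.
- Diakonikolas, Kane, Ren (2023). Near-optimal cryptographic hardness of agnostically learning halfspaces and ReLU regression under Gaussian marginals. *ICML*.
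- Feldman (2010). Distribution-specific agnostic boosting. *ICS*.
- Fornasier, Vybíral, Daubechies (2021). Robust and resource efficient identification of shallow neural networks by fewest samples. *Inf. Inference*.
- Goldreich, Levin (1989). A hard-core predicate for all one-way functions. *STOC*.
- Gopalan, Klivans, Meka (2012). Learning functions of halfspaces using prefix covers. *COLT*.
- Grasedyck (2010). Hierarchical singular value decomposition of tensors. *SIAM J. Matrix Anal. Appl.*
- Haberstich, Nouy, Perrin (2023). Active learning of tree tensor networks using optimal least squares. *SIAM/ASA J. Uncertain. Quantif.*
- Hackbusch, Kühn (2009). A new scheme for the tensor representation. *J. Fourier Anal. Appl.*
- Horowitz, Mammen (2007). Rate-optimal estimation for a general class of nonparametric regression models with unknown link functions. *Ann. Statist.*
- Jackson (1997). An efficient membership-query algorithm for learning DNF with respect to the uniform distribution. *JCSS*.
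- Juditsky, Lepski, Tsybakov (2009). Nonparametric estimation of composite functions. *Ann. Statist.*
- Krieg (2019). Optimal Monte Carlo methods for $L^2$-approximation. *Constr. Approx.*
- Kushilevitz, Mansour (1993). Learning decision trees using the Fourier spectrum. *SIAM J. Comput.*
- W. Liu, Chatzi, Lai (2025). On the rate of convergence of Kolmogorov–Arnold network regression estimators. arXiv:2509.19830.
- Z. Liu et al. (2024). KAN: Kolmogorov–Arnold networks. arXiv:2404.19756.
- Mayer, Ullrich, Vybíral (2015). Entropy and sampling numbers of classes of ridge functions. *Constr. Approx.*
- Mhaskar, Liao, Poggio (2017). When and why are deep networks better than shallow ones? *AAAI*.
- Nemirovski, Yudin (1983). *Problem Complexity and Method Efficiency in Optimization*.
- Ni, Guo, Luo, Wu, Huang (2026). Kolmogorov–Arnold networks: curse of dimensionality and structural bias. arXiv:2610.21480.
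- Nouy (2019). Higher-order principal component analysis for the approximation of tensors in tree-based low-rank formats. *Numer. Math.*
- Wang, Zhou, Liznerski, Kloft (2026). Optimization, generalization and differential privacy bounds for gradient descent on Kolmogorov–Arnold networks. arXiv:2601.22409.
- Wasilkowski, Woźniakowski (2007). The power of standard information for multivariate approximation in the randomized setting. *Math. Comp.*
- Wu, Maggioni (2026). The manifold-index model: provably and efficiently avoiding the statistical and computational curse of dimensionality. arXiv:2611.20275.

## A Additional Model Details

### A.1 Computational model

Real arithmetic operations, comparisons and uniform random draws have unit cost. Orthonormalization, symmetric eigendecomposition and sampling from an explicit univariate piecewise-polynomial density count as polynomial-time operations. A product distribution is *known* if its marginal quantile functions and distribution functions, including their left limits, can be evaluated.

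A tree system is stored through orthonormal bases $u_A$ of the spaces $U_A$. At an inner node we store the matrix $T_A$ with $u_A=T_A(u_{A'}\otimes u_{A''})$.

### A.2 Proof of Lemma 1

(a) We use edges of grid size one, each with $k+1$ coefficients. By the choice of its knots, such an edge can equal a single prescribed B-spline, or can agree with a prescribed polynomial of degree at most two on a bounded interval.

The first layer outputs, for each coordinate, the B-splines spanning $V_G$. Suppose that bases of $U_{A'}$ and $U_{A''}$ have been computed. One layer forms $u'\pm u''$ for all pairs of basis functions. Since $4u'u''=(u'+u'')^2-(u'-u'')^2$, a second layer can output any list of elements of $W_A$. We let it output a basis of $U_A$, or the desired function at the root.

Nodes of equal height are treated in parallel, and values needed later are copied by identity edges. The ranges of all values are bounded recursively in order to place the knots. The hidden widths alternate between at most $dR$ and at most $2dR^2$, which gives the parameter count.

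(b) The matrices $M_B=u_Bu_B^\top$ satisfy $M_B=T_B(M_{B'}\otimes M_{B''})T_B^\top$, and $|\omega|^2=\operatorname{tr}(M_{A'}\otimes M_{A''})$. This expression is linear in each leaf matrix, so integrating out a coordinate replaces its leaf matrix by the identity. Hence the conditional density of each coordinate given the preceding ones is a piecewise polynomial of degree at most $2k$, computable by this recursion. We sample the coordinates in turn. ∎

## B Proofs and Supporting Results

We use two standard facts. First, commuting orthogonal projections satisfy

$$\Big\|F-\prod_j\Pi^{(j)}F\Big\|^2\le\sum_j\|F-\Pi^{(j)}F\|^2.\tag{3}$$

The second is the *median rule* (Nemirovski and Yudin, 1983). Suppose that a random Euclidean vector $X$ satisfies $\mathbb E|X-c|^2\le\eta^2/36$. Among $O(\log(2/\delta))$ independent copies, select one that is within $2\eta/3$ of more than half of the copies, or any copy if none qualifies. The selected copy is within $\eta$ of $c$ with probability at least $1-\delta$. Indeed, each copy is within $\eta/3$ of $c$ with probability at least $3/4$. By Hoeffding's inequality, more than half of them are, except with probability $\delta$.

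### B.1 Proof of Lemma 2

(a) The $j/m$-quantiles of $u(y)$, for $1\le j<m$, and the complementary open intervals partition $\mathbb R$ into fewer than $2m$ cells. Each open cell has probability at most $1/m$. Replace $u(y)$ by a fixed point $\tilde u(y)$ of its cell, and put $\tilde g=\Phi(\tilde u+v)$. This function has rank at most $2m$ and is bounded by $\sup|\Phi|$.

There is no error on singleton cells. For each $z$, the squared error in $y$ is therefore at most

$$\frac1m\sum_{\Delta\text{ open cell}}\mathrm{TV}\big(\Phi;\Delta+v(z)\big)^2\le\frac{\mathrm{TV}(\Phi)^2}{m}.$$

(b) Let $u$ have variation at most $\Lambda$ on $(0,1)$. The B-splines $\beta_r$ of $V_G$ are nonnegative, sum to one on $I$, and are each supported on $k+1$ grid intervals. Choose $t_r\in(0,1)$ with $\beta_r(t_r)>0$.

On each grid interval, $|u-\sum_ru(t_r)\beta_r|$ is at most the variation of $u$ over that interval and its $k$ neighbors on either side. These variations are each at most $\Lambda$ and sum to at most $(2k+1)\Lambda$. Hence $\operatorname{dist}(u,V_G)^2\le(2k+1)\Lambda^2/G$. Apply this in each coordinate and use (3).

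(c) Clearly $|f|\le w\Lambda$. The partial sums $u_q(y)=\sum_{i\in A}\phi_{q,i}(x_i)$ lie in $[-d\Lambda,d\Lambda]$. Divide this range into $m=\lceil2d\Lambda(w\Lambda/a)^{1/n}\rceil$ equal intervals $\Delta$. Consider the span of the functions $u_q^j\mathbf 1\{u_q\in\Delta\}$ with $0\le j<n$.

By Taylor's theorem for $\Phi_q$, every section is within $w\Lambda(2d\Lambda/m)^n\le a$ of this span. Its dimension is at most $wnm\le3ndw^2\Lambda^2a^{-1/n}$.

For the last claim, we use the spline estimate $\inf_{s\in V_G}\sup|u-s|\le C_kG^{-n}\sup|u^{(n)}|$, valid for $u\in C^n(I)$ and $n\le k+1$ (de Boor, 1978). The chain rule gives $|\partial_i^nf|\le C_kw\Lambda^{n+1}$, so $G\ge C_kw\Lambda^2a^{-1/n}$ suffices. ∎

### B.2 Proof of Lemma 3

The assumption implies $|f|\le1$. Put $R=\max\{G+k,1/\tau\}$. We process the inner nodes with children before parents, using fresh queries at each node.

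**Choosing $U_A$.** Let $\omega$ be an orthonormal basis of $W_A$, of length $N\le R^2$, and define

$$c(z)=\int f(y,z)\,\omega(y)\,dy,\qquad\Sigma=\int c(z)c(z)^\top dz.$$

Bessel's inequality gives $\operatorname{tr}\Sigma\le1$.

Draw $y,y',z$ independently and uniformly, and let $Y,Y'$ be the responses at $(y,z)$ and $(y',z)$. The matrix $Z=YY'\omega(y)\omega(y')^\top$ satisfies

$$\mathbb EZ=\Sigma,\qquad\mathbb E\|Z\|_F^2\le\mathbb E|\omega(y)|^2\;\mathbb E|\omega(y')|^2=N^2.$$

No uniform bound on $\omega$ is needed here. Average $\lceil36R^4/\tau^2\rceil$ copies, symmetrize, and apply the median rule. This gives a symmetric $\hat\Sigma$ with $\|\hat\Sigma-\Sigma\|_F\le\tau$, except with probability $\delta/d$.

Let $U_A$ be spanned by the functions $b\cdot\omega$, where $b$ ranges over the eigenvectors of $\hat\Sigma$ with eigenvalue above $2\tau$. Each such unit eigenvector has $b^\top\Sigma b>\tau$, so $\dim U_A\le1/\tau$. If an inaccurate estimate violates this bound, we stop and output zero. Moreover,

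$$b^\top\Sigma b\le3\tau|b|^2\quad\text{whenever }b\cdot\omega\perp U_A.\tag{4}$$

**The root.** Let $\omega$ be an orthonormal basis of $W$. For uniform $x$, the vector $Y\omega(x)$ has second moment at most $R^2$, and its mean is the coefficient vector of $\Pi_Wf$. Averaging and the median rule give $\hat f\in W$ with $\|\hat f-\Pi_Wf\|\le\tau$, except with probability $\delta/d$.

**The residual.** List the inner nodes in processing order as $A_1,\dots,A_{d-2}$. The maximal sets among the leaves and $A_1,\dots,A_j$ partition $[d]$. Let $\Pi_j$ be the tensor product of the projections $\Pi_{U_B}$ over these sets $B$. Then $\Pi_0$ is as in the statement, and $\Pi_{d-2}=\Pi_W$. For $A=A_j$,

$$\Pi_{j-1}-\Pi_j=(\Pi_{W_A}-\Pi_{U_A})\otimes\Pi',$$

where $\Pi'$ is an orthogonal projection in the variables $z$. Put $r_A=(\Pi_{j-1}-\Pi_j)f$. The decomposition telescopes, and $\|r_A\|\le1$.

For unit functions $\alpha(y)$ and $\beta(z)$, write $(\Pi_{W_A}-\Pi_{U_A})\alpha=b\cdot\omega$, where $\omega$ is again the basis of $W_A$ and $|b|\le1$. By Cauchy–Schwarz and (4),

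$$|\langle r_A,\alpha\otimes\beta\rangle|=\Big|\int (b\cdot c(z))\,(\Pi'\beta)(z)\,dz\Big|\le\sqrt{3\tau}.$$

A function $\tilde g$ of rank at most $\rho$ has a singular value decomposition whose singular values sum to at most $\sqrt\rho\,\|\tilde g\|$. This proves (2). ∎

### B.3 Proof of Theorem 1

Apply Lemma 3 with $G=m$ and $\tau=m^{-2}$. Let $g\in\mathcal B_d(\Lambda)$. Across an inner node $A$, each term of $g$ has the form $\Phi_q(u(y)+v(z))$. Lemma 2(a) and (2) give

$$|\langle r_A,g\rangle|\le\sum_q\|\Phi_q\|_{BV}\big(\sqrt{6m\tau}+m^{-1/2}\big)\le4\Lambda/\sqrt m.$$

By Lemma 2(b),

$$|\langle f-\Pi_0f,g\rangle|=|\langle f,g-\Pi_0g\rangle|\le C_k\Lambda\sqrt{d/m}.$$

Taking $m=\lceil C_k(d\Lambda/\epsilon)^2\rceil$ with a sufficiently large constant, we obtain

$$|\langle f-\Pi_Wf,g\rangle|\le\epsilon/4\quad\text{and}\quad\tau\le\epsilon/2.\tag{5}$$

Since $f-\Pi_Wf\perp W$,

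$$\|f-g\|^2=\|f-\Pi_Wf\|^2+\|\Pi_Wf-g\|^2-2\langle f-\Pi_Wf,g\rangle\ge\|f-\Pi_Wf\|^2-\epsilon/2 .$$

Also $\|f-\hat f\|^2\le\|f-\Pi_Wf\|^2+\tau^2$. Together these give the error bound, simultaneously for all $g$.

Lemma 1(a) converts $\hat f$ into a spline-KAN. In Appendix B.2, neither the number nor the distribution of the query points depends on the responses, which proves the last assertion. ∎

### B.4 Proof of Theorem 2(a)

We first estimate a single section, and then bound the length of a greedy selection.

**Lemma 4.** *Let $W=W_A$ belong to a tree system and have dimension $N\ge1$. Given $z$, $D\ge0$ and $\eta,\delta\in(0,1)$, one can compute $\hat v\in W$ with*

$$O\Big(N\Big(1+\frac{D+\sigma^2}{\eta^2}\Big)\log\frac2\eta\,\log\frac2\delta\Big)$$

*queries such that the following holds. If $\|f_z\|\le1$ and $\operatorname{dist}(f_z,W)^2\le D$, then $\|\hat v-\Pi_Wf_z\|\le\eta$ with probability at least $1-\delta$.*

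*Proof.* Let $\omega$ be an orthonormal basis of $W$. Write $\Pi_Wf_z=c\cdot\omega$ and $\kappa=|\omega|^2/N$. Given a current estimate $\theta$ of $c$, draw $y$ with density $\kappa$ by Lemma 1(b), query $(y,z)$, and put

$$Z=(Y-\theta\cdot\omega(y))\,\omega(y)/\kappa(y).$$

Then $\mathbb EZ=c-\theta$, and

$$\mathbb E|Z|^2\le N\big(\|f_z-\theta\cdot\omega\|^2+\sigma^2\big)\le N\big(|c-\theta|^2+D+\sigma^2\big).$$

Add to $\theta$ the average of $\lceil2N(1+72(D+\sigma^2)/\eta^2)\rceil$ copies of $Z$. The new mean squared error is at most $\frac12|c-\theta|^2+\eta^2/144$. Starting from $\theta=0$, it falls below $\eta^2/36$ after $O(\log(2/\eta))$ updates. Now apply the median rule. ∎

**Lemma 5.** *Let $0<a\le1$, and let $v_1,\dots,v_t$ be vectors of norm at most $2$ in a Hilbert space. Suppose that each is farther than $a/2$ from the span of its predecessors, and within $a/8$ of one fixed subspace of dimension $\rho$. Then $t\le\rho\log_2(16/a)$.*

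*Proof.* We may assume $t>\rho$. Let $s_1\ge\dots\ge s_t$ be the singular values of the matrix with columns $v_j$. Gram–Schmidt gives $\prod_js_j>(a/2)^t$. Also $\sum_js_j^2\le4t$, and the Eckart–Young theorem gives $\sum_{j>\rho}s_j^2\le ta^2/64$.

The $t$ numbers $s_j^2/4$ for $j\le\rho$ and $64s_j^2/a^2$ for $j>\rho$ have sum at most $2t$, hence product at most $2^t$. Thus

$$(a^2/4)^t<2^t4^\rho(a^2/64)^{t-\rho}.$$

This says $8^t<(16/a)^{2\rho}$, which implies the claim. ∎

We use the target only through Lemma 2(c). Dividing $f$ and $\epsilon$ by $\Gamma$, we may assume $|f|\le1$.

**Parameters.** Put $J=\lceil\log_2(4d/\epsilon)\rceil$ and $a_\ell=2^{-\ell}$. For $1\le\ell\le J$, define

$$p_\ell=\frac{\epsilon^2}{16d^2Ja_\ell^2},\qquad t_\ell=\big\lceil\Gamma(16/a_\ell)^{1/n}\log_2(16/a_\ell)\big\rceil,\qquad m_\ell=\big\lceil p_\ell^{-1}\ln(40dJ(t_\ell+1))\big\rceil,$$

$$Q_\ell=(t_\ell+1)m_\ell,\qquad D_\ell=2da_\ell^2+20dJQ_\ell\epsilon^2.$$

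Since $a_J>\epsilon/(8d)$ and $J\ge4$, we have $p_\ell<1$.

**The algorithm.** Let every $U_{A,0}$ be the space of constants. At level $\ell=1,\dots,J$, each leaf receives $V_{G_\ell}$, where $G_\ell$ is the least power of two with $G_\ell\ge\Gamma a_\ell^{-1/n}$. These spaces increase with $\ell$. We then process the inner nodes, children first.

Stage $(A,\ell)$ sets $W_{A,\ell}=U_{A',\ell}\otimes U_{A'',\ell}$, starts from $U=U_{A,\ell-1}\subseteq W_{A,\ell}$, and repeats the following steps.

1. Draw $z$ uniformly.
2. Compute $\hat v$ by Lemma 4, with $W=W_{A,\ell}$, $D=D_\ell$, $\eta=a_\ell/16$ and $\delta=1/(40dJQ_\ell)$.
3. If $\operatorname{dist}(\hat v,U)>a_\ell/2$, add $\hat v$ to $U$.

After $m_\ell$ consecutive draws without an addition, the stage ends with $U_{A,\ell}=U$. The algorithm aborts if a stage makes more than $t_\ell$ additions. A stage thus makes at most $Q_\ell$ draws.

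Finally, we apply Lemma 4 to $W_{[d],J}$ with $D=\epsilon^2$, $\eta=\epsilon/2$ and $\delta=1/40$, and output the result $\hat f$.

**Error propagation.** For a completed stage, define the exceptional set

$$E_{A,\ell}=\{z:\operatorname{dist}(\Pi_{W_{A,\ell}}f_z,\,U_{A,\ell})>a_\ell\}.$$

A stage *succeeds* if it is completed and $E_{A,\ell}$ has measure at most $p_\ell$. For any node $A$, put

$$\xi_{A,\ell}(z)=\sum_{\substack{B\subseteq A\\B\text{ inner}}}\ \sum_{j=1}^{\ell}8da_j^2\;\Pr_{y\in I^A}\big[(y,z)_{[d]\setminus B}\in E_{B,j}\big].$$

Let $\xi^\circ_{A,\ell}$ be the same sum restricted to $B\ne A$. We claim that, for every $z$,

$$\operatorname{dist}(f_z,W_{A,\ell})^2\le(2|A|-2)a_\ell^2+\xi^\circ_{A,\ell}(z)\qquad(A\text{ not a leaf}),\tag{6}$$

$$\operatorname{dist}(f_z,U_{A,\ell})^2\le(2|A|-1)a_\ell^2+\xi_{A,\ell}(z)\qquad(A\text{ not the root}).\tag{7}$$

We argue by induction in processing order. Inequality (7) holds for $\ell=0$ because $|f|\le1$, and it holds at leaves by Lemma 2(c). To obtain (6), take (7) for each child, integrate it over the coordinates of the other child, and use (3).

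To obtain (7) at an inner node, distinguish two cases. If $z\notin E_{A,\ell}$, then Pythagoras' theorem adds at most $a_\ell^2$ to (6). If $z\in E_{A,\ell}$, then we use $U_{A,\ell-1}\subseteq U_{A,\ell}$ and the previous level:

$$\operatorname{dist}(f_z,U_{A,\ell})^2\le8da_\ell^2+\xi_{A,\ell-1}(z)\le\xi_{A,\ell}(z).$$

The last step holds because the term with $B=A$ and $j=\ell$ equals $8da_\ell^2$ at this $z$. This proves the claim.

If all stages appearing in $\xi^\circ_{A,\ell}$ succeed, then

$$\int\xi^\circ_{A,\ell}(z)\,dz\le d\sum_{j=1}^J8da_j^2p_j=\epsilon^2/2.\tag{8}$$

**Success probability.** Condition on a history in which all stages before $(A,\ell)$ succeed. By (6), (8) and Markov's inequality, a fresh $z$ has $\operatorname{dist}(f_z,W_{A,\ell})^2>D_\ell$ with probability at most $1/(40dJQ_\ell)$. By Lemma 4 and a union bound, all estimates in the stage are accurate to $a_\ell/16$, except with probability $2/(40dJ)$.

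Let $S$ be the subspace from Lemma 2(c) for accuracy $a_\ell/16$. Accurate estimates have norm at most $2$ and lie within $a_\ell/8$ of $\Pi_{W_{A,\ell}}S$. If all estimates are accurate, Lemma 5 therefore shows that the stage does not abort.

The stage passes through at most $t_\ell+1$ spaces $U$. Define the exceptional set of each as above. An accurate estimate at an exceptional $z$ forces an addition, since $a_\ell-a_\ell/16>a_\ell/2$. If the current exceptional set has measure above $p_\ell$, then the next $m_\ell$ draws all miss it with probability at most

$$e^{-p_\ell m_\ell}\le\frac1{40dJ(t_\ell+1)}.$$

Hence the stage fails with conditional probability at most $3/(40dJ)$.

There are fewer than $dJ$ stages, so all succeed with probability at least $37/40$. In that case, (6) and (8) at the root give

$$\operatorname{dist}(f,W_{[d],J})^2\le2da_J^2+\epsilon^2/2\le3\epsilon^2/4.$$

The final estimate adds at most $\epsilon^2/4$ to the squared error, except with probability $1/40$. Thus $\|f-\hat f\|\le\epsilon$ with probability at least $0.9$.

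**Cost.** Let $\lesssim$ hide a factor $\mathrm{poly}(d,\Gamma,J)$, and write $a=a_\ell$. The definitions give

$$\dim U_{A,\ell}\lesssim a^{-1/n},\qquad\dim W_{A,\ell}\lesssim a^{-2/n},\qquad Q_\ell\lesssim a^{2-1/n}\epsilon^{-2},\qquad D_\ell/a^2\lesssim a^{-1/n}.$$

By Lemma 4, the number of queries in a stage is

$$\lesssim a^{2-1/n}\epsilon^{-2}\cdot a^{-2/n}\big(a^{-1/n}+\sigma^2a^{-2}\big)=\epsilon^{-2}\big(a^{2-4/n}+\sigma^2a^{-3/n}\big).$$

Since $n\ge2$ and $\epsilon/(8d)<a\le1$, this is $\lesssim\epsilon^{-2}+\sigma^2\epsilon^{-2-3/n}$. The final estimate costs $\lesssim\epsilon^{-2/n}(1+\sigma^2\epsilon^{-2})$ queries, which is within the same bound.

The final tree system has size $R\lesssim\epsilon^{-1/n}$, so Lemma 1(a) gives $P_{\rm KAN}\lesssim\epsilon^{-3/n}$. By Lemma 1, the work per query is polynomial. ∎

### B.5 Proof of Theorem 2(b)

Fix a smooth function $\psi$ supported in $(-1,1)$ with $\psi(0)=1$. Divide $I^d$ into cubes of side $h$, where $1/h$ is an integer. For each center $b$, put

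$$f_b(x)=\Phi\Big(\sum_i\tfrac12(x_i-b_i)^2\Big),\qquad\Phi(u)=c_nh^{2n}\psi(8u/h^2).$$

For a sufficiently small $c_n>0$, we have $f_b\in\mathcal K_{d,n}(1,1)$. The function $f_b$ is supported in the interior of its cube, and $\|f_b\|=c'_{d,n}h^{2n+d/2}$ with $c'_{d,n}>0$. Choose the smallest admissible $h$ with $\|f_b\|>2\epsilon$. Then $h^{-d}$ has order $\epsilon^{-2d/(d+4n)}$.

Suppose that an algorithm makes at most $h^{-d}/2$ queries, and run it on the zero target. For some $b$, it queries the support of $f_b$ with probability at most $1/2$. With the same random choices, its outputs on $0$ and on $f_b$ then coincide with probability at least $1/2$.

No output is within $\epsilon$ of both targets. The two failure probabilities therefore sum to at least $1/2$, contradicting success probability $0.9$. Letting $d\to\infty$ and using part (a) with $\sigma=0$ gives the last assertion of the theorem. ∎

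### B.6 Proofs of Theorem 3 and Corollary 1

*Proof of Theorem 3.* Put $\eta=\epsilon/2$, $\gamma=\eta^2/\Lambda^2$ and $\operatorname{sgn}(0)=1$. We maintain a function $h:I^d\to[-1,1]$, initially zero. Write $r=(f-h)/2$ and $s=\operatorname{sgn}h$. The values $(Y-h(x))/2$ are responses for $r$ and are bounded by one.

In each round, apply Theorem 1 to $r$ with accuracy $\gamma/2$, obtaining $\hat r$. Form the two candidates $h+2\hat r$ and $h-2\eta s$, and clip each to $[-1,1]$. Clipping does not increase the distance to $f$.

The potential $\|f-h\|^2/4$ differs by a constant from $\mathbb E(Y-h)^2/4$. Using fresh uniform samples, we can therefore estimate its decrease under each candidate to within $\gamma/8$. If some estimated decrease is at least $\gamma/4$, move to that candidate. Otherwise stop and return $s$.

The potential starts at no more than $1/4$, and each move lowers it by at least $\gamma/8$. There are thus at most $2/\gamma$ moves. We cap the number of rounds accordingly and divide the failure probability $\delta$ among them. Each round adds one network to the description of $h$, so the total time is polynomial.

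If some $g\in\mathcal B_d(\Lambda)$ has $\langle r,g\rangle\ge\eta$, then $\|r-(\eta/\Lambda^2)g\|^2\le\|r\|^2-\gamma$. Since $(\eta/\Lambda^2)g\in\mathcal B_d(\Lambda)$, the first candidate lowers the potential by at least $\gamma/2$. If $\langle r,s\rangle\le-\eta$, the second candidate lowers it by at least $\eta^2\ge\gamma$. Either case forces a move. At termination we therefore have

$$\mathbb E[(Y-h)g]\le2\eta\quad\text{for all }g\in\mathcal B_d(\Lambda),\qquad\mathbb E[(Y-h)s]\ge-2\eta.\tag{9}$$

For (a), inequality (9) gives

$$\mathbb E[Yg]\le\mathbb E[hg]+2\eta\le\mathbb E[hs]+2\eta\le\mathbb E[Ys]+4\eta,$$

which is equivalent to $\operatorname{err}(s)\le\operatorname{err}(g)+\epsilon$.

For (b), put $\nu=1-Yh\in[0,2]$, so that $Y-h=\nu Y$. Since $1\le Yg+(1-Yg)_+$, the first part of (9) gives

$$\mathbb E\nu\le2\eta+2\,\mathbb E(1-Yg)_+ .$$

Since $\nu\ge1$ whenever $s\ne Y$, the second part gives

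$$\mathbb E\nu=\mathbb E[\nu Ys]+2\,\mathbb E[\nu\mathbf 1\{s\ne Y\}]\ge2\operatorname{err}(s)-2\eta.$$

Combining the two bounds proves (b). ∎

*Proof of Corollary 1.* Write the input as $x_i=F_i^{-1}(t_i)$, where $t$ is uniform on the open cube and the $F_i^{-1}$ are the marginal quantile functions. These are nondecreasing. Hence a halfspace becomes $\operatorname{sgn}(b+\sum_iv_iF_i^{-1}(t_i))\in\mathcal B_d(3)$, and Theorem 3(a) gives (a).

For halfspaces $s_1,\dots,s_w$, an intersection or a majority equals $\operatorname{sgn}g$ with $g=\sum_qs_q-b$. Here the integer $b$ can be chosen with $|b|\le w$ and with parity opposite to that of $w$. Then $|g|\ge1$ and $g\in\mathcal B_d(4w)$. Its hinge loss is zero, so Theorem 3(b) gives (b).

To classify a new input $x$, draw $t$ from its conditional law given $x$ and return $s(t)$. ∎

### B.7 Proof of Corollary 2

(a) Put $\eta=\epsilon/(16d)$. Round the $w$ partial sums over $A$ to multiples of $\eta/\Lambda$. This changes $g$ by at most $\eta$, and produces a function bounded by $\Lambda$ of rank at most $\rho=(2d\Lambda^2/\eta+2)^w$ across $A$.

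With $\tau=\eta^2/(3\rho\Lambda^2)$, inequality (2) gives $|\langle r_A,g\rangle|\le2\eta$. The axis variation of $g$ is at most $\Lambda^2$. By Lemma 2(b), a polynomial $G$ makes $|\langle f-\Pi_0f,g\rangle|\le\epsilon/8$. Thus (5) holds, and the rest of Appendix B.3 applies.

(b) Run the algorithm on the given tree. At a node $A$, we have $f(y,z)=F_z(h_A(y))$, where $h_A$ is the value computed at $A$ and $|h_A|\le\Lambda$. The function $F_z$ is a composition of at most $H$ univariate functions whose derivatives through order $n$ are bounded by $\Lambda$.

Faà di Bruno's formula and induction on the number of factors give $|F_z^{(j)}|\le(C_k\Lambda)^{Hj}$ for $1\le j\le n$. The Taylor and spline arguments of Appendix B.1 then prove Lemma 2(c) at the nodes of this tree, with $\Gamma=(C_k\Lambda)^{H+1}$. Appendix B.4 uses nothing else about $f$. ∎
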